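\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\def\RR{\mathbb{R}}
\def\MM{\mathcal{M}}
\def\Ball{\mathbb{B}}
\def\eps{\varepsilon}
\def\cb{\bar{c}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{Safe Action Spaces under Regular Equality Constraints:
One Extra Action Gives a Polynomial Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safe action space turns every action of a learning agent into a motion tangent to the constraint manifold. Under equality constraints a continuous tangent basis may not exist, and the choice of action coordinates was left open in the theory of ATACOM. Consider a velocity-controlled robot with $n$ coordinates and equality constraints that define a compact $d$-dimensional manifold. Suppose that, near the manifold, the second derivative of the constraints is at most $\kappa$ times the least singular value of their Jacobian. We prove that there is a safe action space with $d+1$ actions that is perfectly conditioned at every state and has Lipschitz constant at most $n^{C}\kappa$, where $C$ is an absolute constant. The bound does not depend on the size or topology of the manifold. That $d+1$ actions allow continuity is classical; the polynomial bound is the contribution. The number of actions is optimal unless $d\in\{1,3,7\}$, where $d$ actions suffice, and a factor of order $n^{1/3}$ can be necessary. The proof rests on a general-position theorem with polynomial dependence on the dimension, obtained by repeatedly reducing the corank at near-zeros to its square root. The result also covers control-affine systems with a regular input Jacobian. It is an existence theorem: we give no efficient algorithm that attains the bound.
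\end{abstract}

\begin{IEEEkeywords}
Safe Reinforcement Learning, Constraint Manifold, Null-Space Basis, Quantitative Topology
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} robot tasks are specified by equalities. A tool must stay on a surface, a cup must remain upright, or two arms must keep hold of one object. A randomly sampled command almost surely violates such a constraint, so a robot that learns by trial and error needs action coordinates in which the constraint holds automatically.

ATACOM~\cite{liu2022,liu2024} provides such coordinates. It multiplies the action by a state-dependent matrix whose columns span the admissible directions. This matrix becomes part of the dynamics that the agent has to learn. If it jumps, or turns very quickly, the same action has unrelated effects at neighboring states. For inequality constraints, Liu, Bou-Ammar, Peters and Tateo~\cite{liu2024} obtain a continuous basis by aligning it with a constant reference frame. They observe that this fails for equality constraints, that the hairy ball theorem can exclude every continuous basis, and they leave the choice of reference open~\cite[Sec.~VI-C]{liu2024}.

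There are two immediate remedies. One is to project an action of the full dimension $n$ onto the tangent space. The projector varies slowly, but a task with $d$ degrees of freedom then has $n-d$ ineffective action directions. The other comes from topology: a manifold defined by regular equations always carries $d+1$ continuous vector fields that span its tangent spaces~\cite{kervairemilnor}. That statement does not say how fast the fields turn, and a direct quantitative version of its general-position argument loses a factor at least exponential in $d$. It is therefore unclear whether a robot with many degrees of freedom can have an action space that is both minimal and slowly varying.

We show that it can. For compact constraint manifolds that are regular at the length scale $1/\kappa$ (Assumptions~\ref{asm:l} and~\ref{asm:J}), our contributions are as follows.
\begin{enumerate}
\item With $n$ states and $n$ inputs, there is a perfectly conditioned safe action space with $d+1$ actions and Lipschitz constant at most $n^{C}\kappa$. If $d\in\{1,3,7\}$, then $d$ actions suffice. Other numbers of inputs are covered too (Theorem~\ref{thm:main}).
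\item We prove the underlying general-position results. Over a $d$-manifold, under unit bounds on curvature and derivatives, a section of a vector bundle of rank greater than $d$ can be moved to distance $(d+1)^{-C}$ from zero (Theorem~\ref{thm:zero}). A Lipschitz field of $p\times q$ matrices with $p\ge q+d$ can be made polynomially well conditioned everywhere (Theorem~\ref{thm:matrix}).
\item We show that a power of $n$ is necessary. We also show that, for even $d\ge4$, the extra action is needed for any bound in terms of $n$ and $\kappa$, even on manifolds that do have a continuous basis (Theorem~\ref{thm:lower}).
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} states the problem. Section~\ref{sec:methods} proves the main theorem. Section~\ref{sec:practical} gives a simple formula without the Lipschitz guarantee, and Section~\ref{sec:ext} adds drift and inequalities. Lower bounds and limitations follow in Sections~\ref{sec:lower} and~\ref{sec:discussion}.

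\section{Related Work}
\label{sec:related}
Continuous null-space bases have long been studied in numerical optimization. Coleman and Sorensen~\cite{coleman} obtain local continuity from Householder transformations, and Byrd and Schnabel~\cite{byrd} show that in general no basis depends continuously on all full-rank Jacobians. ATACOM uses the moving frame of Rheinboldt~\cite{rheinboldt}, which requires the reference to remain nondegenerate. The hairy ball obstruction is noted again in a recent extension of ATACOM~\cite{magliano}. Topological obstructions to control barrier functions are studied in~\cite{desa}.

The qualitative part of our problem is classical. A stably trivial bundle whose rank exceeds the dimension of the base is trivial~\cite[Lemma~3.5]{kervairemilnor}, and the only parallelizable spheres of positive dimension are $S^1$, $S^3$ and $S^7$~\cite{bottmilnor,kervaire}. What we call a safe action space is known in frame theory as a moving Parseval frame~\cite{freeman,ballas}.

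Quantitative topology controls the Lipschitz constants of null-homotopies~\cite{ferry,cdmw}. Its cell-by-cell methods can give constants independent of the size of the domain, but treat the dimension as fixed. The same holds for the quantitative Sard theory of Yomdin~\cite{yomdin} and the estimated transversality of Donaldson~\cite{donaldson}, from which we take the idea of summing small localized perturbations. Tao~\cite{tao} and Ryoo~\cite{ryoo} extend Lipschitz orthonormal systems when there are sufficiently many spare dimensions, the latter using the Lov\'asz local lemma as we do. We know of no earlier bound that is polynomial in the dimension at the exact topological threshold. The new step is the corank reduction of Section~\ref{sec:corank}.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
\paragraph{\textbf{Notation}}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, $\|\cdot\|_F$ for the Frobenius norm, and $\Ball(x,r)$ for a closed ball. Singular values are in decreasing order. All of $C,C_1,C_2,\dots$ are absolute constants, and the unnumbered $C$ may change between occurrences.

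For a matrix $A$ of full column rank, let $\pol A=A(A^\top A)^{-1/2}$ be its polar factor. If $A$ and $A'$ have least singular values at least $\delta$, then
\begin{equation}
\|\pol A-\pol A'\|\le 4\|A-A'\|_F/\delta .
\label{eq:polar}
\end{equation}
Indeed, in singular bases the derivative of $\pol$ in a direction $E$ has entries $(E_{ij}-E_{ji})/(\sigma_i+\sigma_j)$ and $E_{ij}/\sigma_j$. If $\|A-A'\|\le\delta/2$, integrate along the segment. Otherwise use that the left side is at most $2$. The projectors onto the two ranges differ by at most twice the bound~\eqref{eq:polar}.

\paragraph{\textbf{The Local Lemma}}
We use the following form of the Lov\'asz local lemma~\cite{erdoslovasz,alonspencer}.
\begin{theorem}
\label{thm:lll}
Consider finitely many events, each determined by some of a family of independent random variables. Suppose that each has probability at most $\pi_0$ and shares variables with at most $\Delta$ of the events, itself included. If $e\pi_0\Delta\le1$, then with positive probability none occurs.
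\end{theorem}

\paragraph{\textbf{Problem Statement}}
Consider the system
\begin{equation}
\dot s=f(s)+G(s)u,\qquad s\in\RR^n,\quad u\in\RR^p,
\label{eq:system}
\end{equation}
with $f$ and $G$ Lipschitz, subject to $L$ equality constraints $l(s)=0$, where $1\le L<n$. Put $\MM=\{l=0\}$, $d=n-L$, $J_l=Dl$ and $J=J_lG$.

\begin{assumption}
\label{asm:l}
The set $\MM$ is compact and nonempty. There are $\sigma,\kappa>0$ such that $\sigma_L(J_l)\ge\sigma$ on $\MM$, and $l$ is defined and $C^2$ with $\|D^2l\|\le\kappa\sigma$ within distance $1/\kappa$ of $\MM$.
\end{assumption}

\begin{assumption}
\label{asm:J}
There is $\sigma'>0$ such that $\sigma_L(J)\ge\sigma'$ on $\MM$, and $\|J(s)-J(s')\|\le\kappa\sigma'|s-s'|$ for all $s,s'\in\MM$ with $|s-s'|\le1/\kappa$.
\end{assumption}

These quantify the full-rank assumption of~\cite{liu2024}. For velocity control, $G=I$, the second follows from the first. Let $P(s)$ be the orthogonal projector onto $\ker J(s)$.

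\begin{definition}
A \textbf{safe action space with $m$ actions} is a continuous map $B:\MM\to\RR^{p\times m}$ with $B(s)B(s)^\top=P(s)$. We write $\Lip(B)=\sup\|B(s)-B(s')\|/|s-s'|$.
\end{definition}

Thus $B(s)$ maps the unit ball onto the unit ball of $\ker J(s)$, and standard Gaussian actions to standard Gaussian vectors in that kernel. This is what we mean by perfectly conditioned. It also prevents making $\Lip(B)$ small by shrinking $B$. The normalization costs no actions: if a continuous $B$ has range $\ker J$, then $(BB^\top+I-P)^{-1/2}B$ satisfies the definition. The problem is to make $m$ and $\Lip(B)$ small together.

\begin{example}
A constant reference $T\in\RR^{n\times m}$ works where $P(s)T$ has rank $d$. Let $G=I$ and let $\MM\subset(\RR^2)^d$ be a product of $d$ unit circles. If $m<2d$, choose $v\ne0$ with $T^\top v=0$, and $s\in\MM$ with $s_i\perp v_i$ in every factor. Then $v$ is tangent at $s$ and orthogonal to the range of $P(s)T$. So a constant reference can need $2d$ actions.
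\end{example}

\section{Methods}
\label{sec:methods}
The construction reduces to keeping a map with $d+1$ components away from zero on a $d$-dimensional domain. Suppose we add a random perturbation. Its value at one point is $\eps$-small with probability about $(K\eps)^{d+1}$, and a unit ball has an adequate net of about $(K/\eps)^d$ points, where $K$ is polynomial in $d$. Only one power of $\eps$ is left to pay for $K^{2d}$. This is the source of the exponential loss.

We therefore do not remove the near-zeros at once. We first remove those at which the derivative has corank at least $\sqrt d$. This condition has about $d$ additional codimensions, so a polynomially small $\eps$ suffices. The remaining near-zeros lie locally close to subspaces of dimension below $\sqrt d$, and the next round costs only a power of $\sqrt d$. The total cost is a power of $d\cdot d^{1/2}\cdot d^{1/4}\cdots\le d^2$. For this to work, the cost of a round must not involve $d$ or $n$.

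\subsection{Geometry of the Constraint Manifold}
For a submanifold $X\subset\RR^n$, let $T_x$ be the tangent space at $x$ and $\Pi_x$ the orthogonal projector onto it.

\begin{definition}
A compact submanifold $X$ without boundary is \textbf{tame} if, for all $x,x'\in X$,
\begin{equation}
\begin{aligned}
|(I-\Pi_x)(x'-x)|&\le|x'-x|^2,\\
\|(I-\Pi_x)\Pi_{x'}\|&\le|x'-x|.
\end{aligned}
\label{eq:tame}
\end{equation}
\end{definition}

If $\kappa=1$, then $\MM$ is tame. For $|x'-x|>1$ both bounds are trivial. Otherwise Taylor's formula gives $|J_l(x)(x'-x)|\le\sigma|x'-x|^2/2$, and $|J_l(x)\xi|\le\sigma|x'-x|$ for unit $\xi\in T_{x'}$, and we divide by $\sigma$. The product of a tame manifold with the unit circle is tame. If lengths are measured in a smaller unit $\ell\le1$, the right sides of~\eqref{eq:tame} gain a factor $\ell$.

\subsection{Localized Random Perturbations}
The first lemma provides cutoff functions whose cost depends only on the local dimension of a set. Its proof is the ball-carving argument of~\cite{linialsaks,gkl}, followed by smoothing. Throughout, $\cb=c+2$.

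\begin{lemma}
\label{lem:bumps}
There are constants $C_1,C_2\ge1$ with the following property. Let $c\ge0$ be an integer, $w=\cb^{-C_1}$, and $Z\subset\RR^n$ compact. Suppose that for every $z\in Z$ the set $Z\cap\Ball(z,20)$ is within distance $w$ of an affine subspace of dimension at most $c$. Then there are finitely many smooth functions $\psi_\alpha:\RR^n\to[0,1]$ and centers $z_\alpha\in Z$ such that:
\begin{enumerate}
\item[(i)] $\psi_\alpha$ is supported in $\Ball(z_\alpha,3)$;
\item[(ii)] the interiors $O_\alpha$ of the sets $\{\psi_\alpha=1\}$ cover $Z$;
\item[(iii)] $\sum_\alpha(\psi_\alpha+\|D\psi_\alpha\|+\|D^2\psi_\alpha\|)\le\cb^{C_2}$ on $\RR^n$;
\item[(iv)] for each $\alpha$, at most $\cb^{C_2\cb}$ indices $\alpha'$ have $|z_{\alpha'}-z_\alpha|\le12$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $4w\le\delta\le1$, a $\delta$-separated subset of $Z\cap\Ball(z,20)$ projects to a $\delta/2$-separated subset of the affine subspace. It therefore has at most $(81/\delta)^c$ points. Let $Z_1$ and $Z_2$ be maximal $1$-separated and $4w$-separated subsets of $Z$. Order $Z_1$, and put $\Delta=(81/4w)^c$ and $\rho=1/(16\cb)$.

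Give each $z\in Z_1$ the radius $r_z=\min\{1+\rho K_z,2\}$, where the $K_z$ are independent nonnegative integers with $\Pr[K_z\ge i]=(3/4)^i$. Let $A_z$ consist of the $x\in Z_2$ such that $|x-z|\le r_z$ and $|x-z'|>r_{z'}+\rho$ for all $z'<z$. Distinct sets $A_z$ are more than $\rho$ apart.

Fix $x\in Z_2$. Only the at most $81^c$ centers within distance $3$ affect whether $x$ is covered. Ignore the truncation at $2$ for these centers, and let $z$ be the first of them with $r_z\ge|x-z|-\rho$. It exists because some center is within distance $1$ of $x$. By memorylessness, $r_z\ge|x-z|$ with conditional probability at least $3/4$, and then $x\in A_z$. The truncation changes one of these radii with probability at most $81^c(3/4)^{16\cb}\le1/4$. Hence $x$ is covered with probability at least $1/2$.

Repeat the construction independently $t=\lceil\log_2(e\Delta)\rceil$ times. Points more than $6$ apart depend on disjoint variables. By Theorem~\ref{thm:lll}, there is an outcome in which every point of $Z_2$ is covered in some repetition.

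Fix a smooth $\zeta:\RR\to[0,1]$ that equals $0$ below $1/4$ and $1$ above $1/2$. Put $\lambda=9\ln(4\Delta)/\rho^2$. To each nonempty $A_z$ of each repetition assign the center $z$ and the function
\[
\psi(x)=\zeta\Big(\sum_{x'\in A_z}e^{-\lambda|x-x'|^2}\Big).
\]
Since $|A_z|\le\Delta$, it vanishes at distance $\rho/3$ or more from $A_z$. This gives (i), and shows that the supports within one repetition are disjoint. We have $\lambda\le C(C_1+5)\cb^4$, so $e^{-25\lambda w^2}>1/2$ if $C_1$ is large. Then $\psi=1$ within distance $5w$ of $A_z$, which gives (ii). Where the derivatives of $\psi$ do not vanish, the sum is at most $1/2$ and all distances $|x-x'|$ are at most $5$. The first two derivatives are therefore at most $C\lambda^2$. At most $t$ supports contain a given point, which gives (iii). The count in (iv) is at most $t\,81^c$.
\end{proof}

The second lemma is a standard small-ball estimate. It expresses the fact that corank $j$ has codimension at least $j^2$.

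\begin{lemma}
\label{lem:small}
Let $p\ge q\ge j\ge1$. Let $S\in\RR^{p\times q}$ be fixed, and let $\Gamma$ have independent entries uniform in $[-b,b]$. The probability that at least $j$ singular values of $S+\Gamma$ are at most $\delta$ is at most
\[
\binom qj\,(q\delta/b)^{j(p-q+j)} .
\]
\end{lemma}

\begin{proof}
Every $k$-dimensional subspace of a coordinate space is a graph over some $k$ coordinates, with coefficients of absolute value at most $1$. To see this, take a largest minor of a basis matrix and apply Cramer's rule.

Apply this to a $j$-dimensional subspace on which $S+\Gamma$ has norm at most $\delta$. We obtain $j$ columns, each within distance $\sqrt q\,\delta$ of the span of the other $q-j$ columns. Fix one of the $\binom qj$ choices and condition on the other columns. Their span lies in a subspace of dimension $q-j$, which we again write as a graph. Given the $q-j$ base coordinates of one of the $j$ columns, each of its remaining $p-q+j$ coordinates must lie in an interval of length $2q\delta$. All these coordinates are independent.
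\end{proof}

\subsection{Corank Reduction}
\label{sec:corank}
Let $X\subset\RR^n$ be tame of dimension $d\ge1$, let $\Omega\subset\RR^n$ be open, and let $H$ be a Euclidean space. Let $Q_x$, $x\in\Omega$, be a smooth field of orthogonal projectors on $H$ with
\begin{equation}
\operatorname{rank}Q\ge d+1,\qquad \|DQ\|\le1,\qquad\|D^2Q\|\le1 .
\label{eq:Q}
\end{equation}
A \emph{section} is a smooth map $y:\Omega\to H$ with $Qy=y$. For $x\in X\cap\Omega$, let $A_x$ be the restriction of $Q_xDy(x)$ to $T_x$.

\begin{definition}
Let $0<\theta,h\le1$ and $c\ge-1$. A section $y$ is \textbf{$(c,\theta,h)$-regular} if:
\begin{enumerate}
\item[(a)] $\|Dy\|\le\theta/h$ and $\|D^2y\|\le\theta/h$ on $\Omega$;
\item[(b)] whenever $x\in X\cap\Omega$ and $|y(x)|\le\theta h$, we have $\Ball(x,1)\subset\Omega$, and at most $c$ of the $d$ singular values of $A_x$ are less than $\theta$.
\end{enumerate}
For $c=-1$, condition (b) means that there is no such $x$.
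\end{definition}

\begin{proposition}
\label{prop:round}
Let $y$ be $(c,\theta,h)$-regular with $c\ge0$, and let $j=\lceil\sqrt c\,\rceil$. There is a section $g$, compactly supported in $\Omega$, with $|g|\le\theta/4$ and $\|Dg\|\le\theta/4$, such that $y+g$ is $(j-1,\theta',h')$-regular. Here $\cb^{-C}\theta\le\theta'\le\theta/2$ and $h'\ge\cb^{-C}h$.
\end{proposition}

\begin{proof}
With $w$ and $C_2$ from Lemma~\ref{lem:bumps}, put
\[
\tau=\frac w4,\quad b=\frac{\tau}{100\,\cb^{C_2+1}},\quad
\eps=\cb^{-C_3},\quad \eta=\frac{\eps}{10^4},\quad \ell=\eta h .
\]
The constant $C_3$ is chosen in Step~4, and is large enough that $\eps\le\tau/100$. Measure lengths in the unit $\ell$ and values of sections in the unit $\theta\ell$. Then $\|Dy\|\le1/h$ and $\|D^2y\|\le\eta$. The first two derivatives of $Q$ are at most $\ell$, the bounds~\eqref{eq:tame} gain a factor $\ell$, and the singular-value threshold becomes $1$. The large derivative $1/h$ will enter the errors only through the product $\ell/h=\eta$.

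\emph{Step 1: the near-zeros are locally $c$-dimensional.}
Let $Z=\{x\in X\cap\Omega:|y(x)|\le\tau\}$. By (b), $\Omega$ contains the ball of radius $1/\ell$ around each point of $Z$, and so $Z$ is compact. For $z\in Z$, split $T_z=U_z\oplus V_z$ into the spans of the right singular vectors of $A_z$ with singular values below $1$ and at least $1$, respectively. Then $\dim U_z\le c$ and $A_zU_z\perp A_zV_z$. By~\eqref{eq:Q}, we can choose
\[
W_z\subset\ran Q_z,\quad W_z\perp A_zV_z,\quad \dim W_z=\dim U_z+1 .
\]
For $x\in X\cap\Ball(z,20)$, Taylor's formula and tameness give
\begin{equation}
|Q_zy(x)-y(z)-A_z\Pi_z(x-z)|\le600\eta .
\label{eq:lin}
\end{equation}
If also $x\in Z$, the $V_z$-component of $x-z$ is thus at most $2\tau+600\eta$, and its normal component is at most $400\eta$. So $x$ is within distance $w$ of $z+U_z$, and Lemma~\ref{lem:bumps} applies to $Z$.

\emph{Step 2: the perturbation.}
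For each $\alpha$, choose a vector $\beta_\alpha\in W_{z_\alpha}$ and a linear map $\Gamma_\alpha:U_{z_\alpha}\to W_{z_\alpha}$. Their entries in orthonormal bases are independent and uniform in $[-b,b]$. Extend $\Gamma_\alpha$ by zero on the orthogonal complement of $U_{z_\alpha}$, and set
\[
\tilde g(x)=\sum_\alpha\psi_\alpha(x)\big(\beta_\alpha+\Gamma_\alpha(x-z_\alpha)\big),
\qquad g=Q\tilde g .
\]
By (iii) and the choice of $b$, the maps $\tilde g$, $g$ and their first two derivatives are at most $\tau/2$ for every outcome. In particular, $|y+g|>\eps$ on $(X\cap\Omega)\setminus Z$.

Let $\mathcal E_\alpha$ be the event that, at some $x\in Z\cap O_\alpha$, we have $|y+g|\le\eps$ and at least $j$ singular values of $Q_xD(y+g)(x)|_{T_x}$ are less than $\eps$.

\emph{Step 3: the probability of $\mathcal E_\alpha$.}
Condition on all variables except $\beta=\beta_\alpha$ and $\Gamma=\Gamma_\alpha$. Write $z=z_\alpha$, drop the subscript from $A,U,V,W$, and put $k=\dim U$. Define
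\[
Y(x)=y(z)+A\Pi_z(x-z)+Q_z\tilde g(x).
\]
For $x\in X\cap\Ball(z,3)$ and unit $\xi\in T_x$,
\begin{align*}
|Q_z(y+g)(x)-Y(x)|&\le\eps,\\
|Q_xD(y+g)(x)\xi-DY(x)\Pi_z\xi|&\le\eps .
\end{align*}
The first bound follows from~\eqref{eq:lin}. For the second, replace $Q_x$ by $Q_z$, $Dy(x)$ by $Dy(z)$, and $\xi$ by $\Pi_z\xi$, and drop the term $(DQ)\tilde g$. The errors total at most $16\eta$. Also $|\Pi_z\xi|\ge2/3$. Hence $\mathcal E_\alpha$ implies that some $x\in Z\cap O_\alpha$ satisfies
\begin{equation}
|Y(x)|\le2\eps,\qquad |DY(x)\xi|\le3\eps|\xi|\quad(\xi\in\Xi),
\label{eq:model}
\end{equation}
for a $j$-dimensional subspace $\Xi\subset T_z$.

Let $Y_1$ and $Y_2$ be the components of $Y$ in $AV$ and $W$. The map $Y_1$ does not depend on $(\beta,\Gamma)$. Neither does the set
\[
\Sigma=\{x\in Z\cap O_\alpha:|Y_1(x)|\le2\eps\}.
\]
Let $x,x'\in\Sigma$, and let $u,v$ be the components of $x-x'$ in $U,V$. The normal component is at most $\eps$, and
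\[
|v|\le|Av|\le4\eps+\tfrac12|x-x'|.
\]
Therefore $|x-x'|\le2|u|+10\eps$. Take a maximal subset of $\Sigma$ whose $U$-components are $\eps$-separated. It has at most $(7/\eps)^k$ points, and every point of $\Sigma$ is within $12\eps$ of one of them. This is where the dimension $d$ disappears from the estimate.

The map $Y_2$ is $2$-Lipschitz, because $\|A|_U\|\le1$ and $W\perp AV$. The derivative $DY$ is $1$-Lipschitz. So~\eqref{eq:model} implies that some net point $x$ satisfies
\begin{equation}
|Y_2(x)|\le26\eps,\qquad |DY(x)\xi|\le15\eps|\xi|\quad(\xi\in\Xi).
\label{eq:net}
\end{equation}
Fix a net point. Since $\psi_\alpha=1$ near it, the derivative of $(Y_1,Y_2)$ on $U\oplus V$ has the form
\[
\begin{bmatrix}D_{11}&D_{12}\\ D_{21}+\Gamma&D_{22}\end{bmatrix}.
\]
The blocks $D_{ii'}$ do not depend on $(\beta,\Gamma)$, and they satisfy $\|D_{12}^{-1}\|\le2$ and $\|D_{11}\|,\|D_{22}\|\le1/2$. For $\xi=u+v\in\Xi$, the first row gives
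\[
|v+D_{12}^{-1}D_{11}u|\le30\eps|\xi|,
\]
and hence $|\xi|\le3|u|$. With $S=D_{21}-D_{22}D_{12}^{-1}D_{11}$, the second row gives
\[
|(S+\Gamma)u|\le30\eps|\xi|\le90\eps|u| .
\]
The map $\xi\mapsto u$ is injective on $\Xi$. Thus~\eqref{eq:net} is impossible if $k<j$. Otherwise, the $(k+1)\times k$ matrix $S+\Gamma$ has $j$ singular values at most $90\eps$, and Lemma~\ref{lem:small} bounds the probability of this when $j\ge1$. Given $\Gamma$, the first condition in~\eqref{eq:net} has probability at most $(26\eps/b)^{k+1}$ over $\beta$. Altogether,
\[
\Pr[\mathcal E_\alpha]\le
\Big(\frac7\eps\Big)^{k}\Big(\frac{26\eps}b\Big)^{k+1}
2^k\Big(\frac{90\,\cb\,\eps}b\Big)^{j(j+1)} .
\]
We have $k\le c$ and $\cb/2\le1+j(j+1)\le4\cb$. It follows that
\[
\Pr[\mathcal E_\alpha]\le\cb^{C_4\cb}\eps^{\cb/2},
\]
where $C_4$ does not depend on $C_3$.

\emph{Step 4: conclusion.}
Two events share variables only if their centers are within distance $12$. By (iv) and Theorem~\ref{thm:lll}, all events can be avoided once $C_3\ge2(C_2+C_4+1)$. Fix such an outcome and return to the original units. Put $\theta'=\eps\theta$ and $h'=\eps\ell$. The first two derivatives of $y+g$ are at most $\theta/\ell=\theta'/h'$, which is (a). A point of $X\cap\Omega$ with $|y+g|\le\theta'h'\le\eps\theta\ell$ lies in $Z$, hence in some $O_\alpha$. It inherits the ball condition and has at most $j-1$ singular values below $\theta'$. For $j=0$ there is no such point. This is (b).
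\end{proof}

\begin{theorem}[Polynomial Removal of Zeros]
\label{thm:zero}
Let $X$ be tame of dimension $d$, let $Q$ satisfy~\eqref{eq:Q}, and let $y$ be a section with $\|Dy\|,\|D^2y\|\le1$. Suppose that $\Ball(x,1)\subset\Omega$ whenever $x\in X\cap\Omega$ and $|y(x)|\le1$. Then there is a section $g$, compactly supported in $\Omega$, with $|g|\le1/2$, $\|Dg\|\le1/2$, and
\[
|y+g|\ge(d+1)^{-C}\quad\text{on }X\cap\Omega .
\]
\end{theorem}

\begin{proof}
The section $y$ is $(d,1,1)$-regular. Apply Proposition~\ref{prop:round} with $c_0=d$ and $c_{i+1}=\lceil\sqrt{c_i}\,\rceil-1$ until the value $-1$ is reached. The perturbations sum as claimed, because $\theta$ at least halves in each round. We have $c_i\le d^{2^{-i}}$, and $c_i+2\le c_i^2$ when $c_i\ge2$. The values $1$ and $0$ occur at most once each. Hence $\prod_i(c_i+2)\le6d^4$, and the final threshold $\theta h$ is at least $(6d^4)^{-2C}$.
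\end{proof}

\subsection{Matrix Fields of Full Rank}
Treating the columns of a matrix one at a time would multiply many polynomial losses. Instead, we first arrange that at most one singular value is small at each point, and then apply Theorem~\ref{thm:zero} once.

\begin{theorem}
\label{thm:matrix}
Let $X\subset\RR^n$ be tame of dimension $d$. Let $q\ge1$, $p\ge q+d$ and $\nu\ge\max\{2,n,p\}$. Suppose that the entries of $F:X\to\RR^{p\times q}$ are bounded by $\nu$ and $\nu$-Lipschitz. Then there is a smooth $\nu^C$-Lipschitz map $\tilde F:\RR^n\to\RR^{p\times q}$ such that, on $X$,
\[
\|\tilde F-F\|_F\le\tfrac1{100},\qquad\sigma_q(\tilde F)\ge\nu^{-C}.
\]
\end{theorem}

\begin{proof}
Extend each entry to $\RR^n$ with the same bounds, and convolve with a Gaussian of width $\nu^{-C}$. The result $F_0$ is within Frobenius distance $1/300$ of $F$ on $X$. It and its first two derivatives are at most $\nu^C$.

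\emph{Step 1: at most one small singular value.}
If $q=1$, put $F_1=F_0$, $\gamma=1$ and $\sigma_0=\infty$, and go to Step~2. Otherwise apply Lemma~\ref{lem:bumps} to $X$ with $c=d$, in the length unit $\ell=(d+2)^{-C_1}/400$. Its hypothesis follows from~\eqref{eq:tame}. Put
\[
F_1=F_0+\sum_\alpha\psi_\alpha\Gamma_\alpha,
\]
where the $p\times q$ matrices $\Gamma_\alpha$ have independent entries uniform in $[-b,b]$. Choose $b=\nu^{-C}$ so that $\|F_1-F_0\|_F\le1/300$. For every outcome, $F_1$ and its first two derivatives are at most some $K=\nu^C$.

For $0<\gamma\le b/(2q)$, let $\mathcal E_\alpha$ be the event that $\sigma_{q-1}(F_1)\le\gamma$ somewhere on $X\cap O_\alpha$. For $x,x'$ in this set, \eqref{eq:tame} gives $|(I-\Pi_{z_\alpha})(x-x')|\le9\ell|x-x'|$. The set therefore has a $\gamma/K$-net of at most $(CK/\gamma)^d$ points. On $\mathcal E_\alpha$, two singular values are at most $2\gamma$ at some net point. Lemma~\ref{lem:small}, with $j=2$ and $p-q\ge d$, gives
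\[
\Pr[\mathcal E_\alpha]\le\Big(\frac{CK}{\gamma}\Big)^dq^2
\Big(\frac{2q\gamma}{b}\Big)^{2d+4}\le(\nu^{C_5}\gamma)^{d+4}.
\]
By (iv) and Theorem~\ref{thm:lll}, for some $\gamma=\nu^{-C}$ there is an outcome with $\sigma_{q-1}(F_1)>\gamma$ on all of $X$.

\emph{Step 2: the last singular value.} Let
\[
\Omega=\{x\in\RR^n:\sigma_q(F_1)<\gamma/4,\ \sigma_{q-1}(F_1)>\gamma/2\}.
\]
On $\Omega$, let $E_{\rm r}$ and $E_{\rm l}$ be the spectral projectors of $F_1^\top F_1$ and $F_1F_1^\top$ for the eigenvalues below $\gamma^2/16$. They have ranks $1$ and $p-q+1$. They are resolvent integrals over the circle of radius $\gamma^2/8$ about zero, which is at distance at least $\gamma^2/16$ from both spectra. So they are smooth, with first two derivatives at most $\nu^C$.

On $H=\RR^{p\times q}$ with the Frobenius norm, define $Q(M)=E_{\rm l}ME_{\rm r}$ and $y=F_1E_{\rm r}$. Then $Q$ is an orthogonal projector of rank $p-q+1\ge d+1$, and $Qy=y$, $|y|=\sigma_q(F_1)$. Let $K'=\nu^C$ bound the first two derivatives of $F_1$, $Q$ and $y$. Measure lengths in the unit $\gamma/(16K')$ and values in the unit $\gamma/16$. The derivative hypotheses of Theorem~\ref{thm:zero} then hold. So does the ball condition, since singular values change by at most $\gamma/16$ on such a ball.

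Let $g$ be the resulting section, in the original units and extended by zero, and put $\tilde F=F_1+g$. We may assume $\gamma\le1/10$, also when $q=1$, so that $|g|\le\gamma/32\le1/300$. On $X\setminus\Omega$ we have $\sigma_q(\tilde F)\ge\gamma/4$. On $X\cap\Omega$,
\[
\tilde F=F_1(I-E_{\rm r})+(y+g).
\]
The two terms have orthogonal row spaces and orthogonal column spaces, and the second has rank one. The singular values of $\tilde F$ are therefore $\sigma_1(F_1),\dots,\sigma_{q-1}(F_1)$ and $|y+g|\ge(d+1)^{-C}\gamma/16$.
\end{proof}

\subsection{The Safe Action Space}
\begin{theorem}[Main Theorem]
\label{thm:main}
Under Assumptions~\ref{asm:l} and~\ref{asm:J}, there is a safe action space $B$ with
\begin{equation}
m=\min\{p,\max\{d+1,\,p-L\}\}
\label{eq:m}
\end{equation}
actions and
\[
\Lip(B)\le(n+p)^C\kappa .
\]
In particular, $m=d+1$ when $p=n$. If $p=n$ and $d\in\{1,3,7\}$, the same bound holds with $d$ actions. If $l$ and $G$ are smooth, so is $B$.
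\end{theorem}

\begin{proof}
Rescale the state so that $\kappa=1$. The columns of $N=\pol(J^\top)$ are an orthonormal basis of $(\ker J)^\perp$, and $\Lip(N)\le4\sqrt L$ by~\eqref{eq:polar}. Put $q=p-m$, so that $0\le q\le L$, and let $N'$ consist of the first $q$ columns of $N$. We construct a field $\Phi:\MM\to\RR^{p\times m}$ with orthonormal columns such that
\begin{equation}
\Phi\Phi^\top=I-N'N'^\top,\qquad\Lip(\Phi)\le(n+p)^C .
\label{eq:Phi}
\end{equation}
Then $B=P\Phi$ satisfies $BB^\top=P$ and the required bound, because $P=I-NN^\top$.

If $q=0$, take $\Phi=I$. Otherwise $p-q=m\ge d+1$. Split the identity matrix as $[E\ E_\perp]$, where $E$ has $q$ columns. On the tame manifold $X=\MM\times S^1$, of dimension $d+1$, define
\[
F(s,t)=\cos t\;E+\sin t\;N'(s).
\]
Apply Theorem~\ref{thm:matrix} with $\nu=6(n+p)$. Let $\Theta(s,t)$ be the projector onto the orthogonal complement of $\ran\tilde F(s,t)$. By~\eqref{eq:polar}, it is $\Lambda$-Lipschitz with $\Lambda=\nu^C$. It is also within $1/4$ of $I-EE^\top$ at $t=0$, and of $I-N'N'^\top$ at $t=\pi/2$. Sampling $t$ on a fixed grid gives $\Lambda$-Lipschitz projector fields
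\[
\Theta_0=I-EE^\top,\quad\Theta_1,\ \dots,\quad\Theta_r=I-N'N'^\top
\]
on $\MM$, with $r\le C\Lambda$ and $\|\Theta_i-\Theta_{i-1}\|\le1/4$.

We connect consecutive projectors by the usual direct rotation~\cite{kato}. Put
\[
M_i=\Theta_i\Theta_{i-1}+(I-\Theta_i)(I-\Theta_{i-1}).
\]
Since $M_i-I=(\Theta_i-\Theta_{i-1})(2\Theta_{i-1}-I)$, we have $\|M_i-I\|\le1/4$. Moreover $M_i\Theta_{i-1}=\Theta_iM_i$, so $M_i^\top M_i$ commutes with $\Theta_{i-1}$. The orthogonal matrix $R_i=\pol M_i$ therefore satisfies $R_i\Theta_{i-1}=\Theta_iR_i$, and $\Lip(R_i)\le C\sqrt p\,\Lambda$. Lipschitz constants of orthogonal matrix fields add under multiplication. Thus $\Phi=R_r\cdots R_1E_\perp$ has $\Lip(\Phi)\le C\sqrt p\,\Lambda^2$, which proves~\eqref{eq:Phi}.

Finally, let $p=n$ and $d\in\{1,3,7\}$. Let $N_L$ be the last column of $N$. Regard the unit vector $\omega=\Phi^\top N_L\in\RR^{d+1}$ as a complex number, quaternion or octonion, with imaginary units $e_1,\dots,e_d$. Then $e_1\omega,\dots,e_d\omega$ is an orthonormal basis of $\omega^\perp$ that depends linearly on $\omega$. Take $B=\Phi\,[e_1\omega\ \cdots\ e_d\omega]$.
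\end{proof}

\section{Practical Implementation}
\label{sec:practical}
If only continuity is required, the classical argument becomes a short formula. It is a Householder factorization as in~\cite{coleman}, with random pivots that are fixed once, stopped after $q=p-m$ steps. For $p=n$, this is one step before the factorization is complete.

\begin{algorithm}[h]
\caption{Safe action space from fixed random pivots}
\label{alg:house}
\begin{algorithmic}[1]
\State \textbf{Once:} for $i=1,\dots,q$, draw $\pi_i$ uniformly from $S^{p-i}$ and fix an orthonormal basis matrix $E_i$ of $\pi_i^\perp$.
\State \textbf{At each state:} $N\gets\pol(J^\top)$, $\Phi\gets I_p$
\For{$i=1,\dots,q$}
\State $v\gets\Phi^\top N_i-\pi_i$
\State $\Phi\gets\Phi\,(I-2vv^\top/|v|^2)\,E_i$
\EndFor
\State \textbf{Output:} $B=(I-NN^\top)\Phi$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Under Assumptions~\ref{asm:l} and~\ref{asm:J}, with probability one, Algorithm~\ref{alg:house} defines a safe action space on all of $\MM$ with the number of actions in~\eqref{eq:m}.
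\end{proposition}

\begin{proof}
Suppose that before step $i$ the columns of $\Phi$ are a Lipschitz orthonormal basis of the complement of $N_1,\dots,N_{i-1}$. Then $\Phi^\top N_i$ is a Lipschitz map from $\MM$ to a sphere of dimension $p-i\ge m>d$. Its image is compact and has measure zero, so $|v|$ is almost surely bounded below on $\MM$. The reflection exchanges $\pi_i$ and $\Phi^\top N_i$, which continues the induction.
\end{proof}

This argument does not bound $1/|v|$. The guarantee of Theorem~\ref{thm:main} is not claimed for Algorithm~\ref{alg:house}.

\section{Extensions}
\label{sec:ext}
\subsection{Systems with Drift}
\begin{corollary}
Let $B$ be as in Theorem~\ref{thm:main}. Under the controller
\begin{equation}
u=-J^\dagger J_lf+B(s)a,\qquad a\in\RR^m,
\label{eq:controller}
\end{equation}
every locally bounded measurable action signal and every initial state in $\MM$ give a trajectory in $\MM$ for all time. Conversely, every trajectory of~\eqref{eq:system} in $\MM$ with locally bounded input arises in this way, with $|a|\le|u|$.
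\end{corollary}

\begin{proof}
Since $JB=0$, the controller gives $J_l(f+Gu)=0$. The closed-loop field is therefore tangent to the compact manifold $\MM$, and it is Lipschitz in the state. Conversely, a trajectory in $\MM$ satisfies $J_lf+Ju=0$ almost everywhere. Hence $u=-J^\dagger J_lf+Pu$, and we take $a=B^\top u$.
\end{proof}

\subsection{Inequality Constraints}
The closed loop~\eqref{eq:controller} is a control-affine system on $\MM$ with input matrix $GB$ and no remaining equalities. For additional constraints $k(s)\le0$, the construction of~\cite{liu2024} uses the kernel of $[\,J_kGB\ \ A(\mu)\,]$, where the diagonal slack matrix $A(\mu)$ is invertible when all inequalities are strict. At such states the kernel is a graph over the action coordinates. The constant reference $[\,I_m\ \ 0\,]^\top$ of~\cite{liu2024} is therefore nondegenerate there. Equalities can thus be handled first by $B$, and inequalities afterwards in the usual way.

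\section{Lower Bounds}
\label{sec:lower}
\begin{theorem}
\label{thm:lower}
Let $G=I$.
\begin{enumerate}
\item[(a)] If $d\notin\{1,3,7\}$, the sphere $S^d$ has no safe action space with $d$ actions.
\item[(b)] Let $d\ge4$ be even and $n=d+1$. For every $\Lambda$ there is a constraint with $\kappa=1$ for which safe action spaces with $d$ actions exist, but all have $\Lip(B)\ge\Lambda$.
\item[(c)] For $d=4$ and all large $n$, there are constraints with $\kappa=1$ for which every safe action space with $d+1$ actions has $\Lip(B)\ge n^{1/3}/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the theorem of~\cite{bottmilnor,kervaire}. For the other parts, we join finitely many types of pieces in consecutive slabs along an axis. Near its boundary each piece agrees with the cylinder $S^{d-1}\times\RR$, and we call the cross-sections there \emph{necks}. The resulting manifolds have tubular neighborhoods of uniform width. Given an orthonormal normal frame $N$ with uniformly bounded first and second derivatives, define $l$ in this neighborhood by $l(x+N(x)\xi)=\xi$. Assumption~\ref{asm:l} then holds with $\kappa$ independent of the number of pieces, and one fixed dilation makes $\kappa=1$.

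(b) Let $W_+$ and $W_-$ be the connected sums of a cylinder segment with $S^2\times S^{d-2}$ and with $S^1\times S^{d-1}$. Both embed as hypersurfaces, and their Euler characteristics are $2$ and $-2$. Join a cap, $j$ copies of $W_+$, $j+1$ copies of $W_-$, and a cap. The result has Euler characteristic zero. By Hopf's theorems its Gauss map has degree zero and is null-homotopic, so a continuous orthonormal tangent basis exists.

The first column of any such basis $B$ is a unit vector field. In a fixed translation-invariant trivialization over the cylinder, it defines a map $S^{d-1}\to S^{d-1}$ on each neck. By the Poincar\'e--Hopf theorem, the degree changes by the same amount $\pm2$ across each copy of $W_+$. On some neck its absolute value is at least $j$. The Jacobian formula for the degree gives $j\le(\Lip(B)+C)^{d-1}$, and $j$ is arbitrary.

(c) We use that the K3 surface is a simply connected spin $4$-manifold of nonzero signature~\cite{gompf}. By the signature theorem it is not stably parallelizable. Let $W$ be its connected sum with a cylinder segment, embedded in a slab of $\RR^9$. Collapsing the K3 summand gives a smooth map $\varpi:W\to S^3$ that is the cylinder projection near both ends.

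Let $N_0$ be the standard normal frame of the cylinder, consisting of the radial vector and four constant vectors. It extends from the left end over $W$. Indeed, the pair has relative cohomology only in degree $2$, and the obstruction there vanishes because $W$ is spin. Near the right end we may take the extension to be $N_0\gamma$, for a smooth map $\gamma:S^3\to O(5)$.

Join a cap and $j$ copies of $W$, each followed by a cylinder segment. Place this chain in $\RR^9\times(\RR^5)^j$, and let $E_i$ be the standard frame of the $i$-th extra factor. We build a normal frame from blocks $0,\dots,j$ of five columns each.
\begin{itemize}
\item On the cap, block $0$ is the standard normal frame and block $i\ge1$ is $-E_i$.
\item On the $i$-th copy of $W$, block $i-1$ is the extension of $N_0$ above. An earlier block $i'-1$ is $E_{i'}(\gamma\circ\varpi)$, and later blocks are unchanged.
\item On the next cylinder segment, rotate the pair $(N_0,E_i)$ through a right angle. This takes blocks $i-1$ and $i$ from $(N_0\gamma,-E_i)$ to $(E_i\gamma,N_0)$.
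\end{itemize}
The earlier blocks occupy separate factors, so the derivatives of the frame are bounded in operator norm independently of $j$. Close the chain by attaching its mirror image. This gives constraints in dimension $n=9+5j$. Other values of $n$ are reached by adding coordinates constrained to zero.

Now let $B$ be a safe action space with five actions. The manifold is simply connected, so $\ker B$ is spanned by a continuous unit vector $\omega$, whose local Lipschitz constant is at most $C\Lip(B)$. The columns of $B$ and the entries of $\omega$ form an orthonormal frame of $T\MM\oplus\RR$. On a neck, identify this bundle with $\RR^5$ using the radial vector. The frame then defines a class in $\pi_3(O(5))=\mathbb Z$. This integer is a fixed multiple of the integral of the bi-invariant $3$-form, so its absolute value is at most $C(1+\Lip(B))^3$.

Across $W$ the class changes by an amount that does not depend on the frame. This is because two frames differ by a map $W\to O(5)$, whose classes at the two ends agree by Stokes' theorem. The change is not zero. Otherwise, multiplying the frame by a map that factors through $\varpi$ would make both end classes trivial. The frame would then extend over two caps, making the K3 surface stably parallelizable. Hence some neck has a class of absolute value at least $j/2$, and $j\le C(1+\Lip(B))^3$.
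\end{proof}

\section{Discussion and Conclusions}
\label{sec:discussion}
\subsection{Connections to Projection}
The projector $B=P$ is itself a safe action space, with $p$ actions and Lipschitz constant of order $\kappa$. For $p=n$, Theorem~\ref{thm:main} removes all but one of its ineffective directions at a polynomial cost. Both choices reach the same inputs and produce the same Gaussian exploration noise. Nonlinear action maps do not lower the number of actions as long as they are nondegenerate. If such a map is $C^1$ and its derivative in the action at zero has range $\ker J$, that derivative already yields a safe action space.

\subsection{Limitations}
The exponent $C$ produced by our proof is large and has not been optimized, while the lower bound has exponent $1/3$. The proof uses nets and the local lemma on the whole manifold, and it does not give an efficient algorithm. The constraints must be regular and known, and the controller~\eqref{eq:controller} runs in continuous time without input limits. We report no experiments and prove no bound on the sample complexity of learning.

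\subsection{Conclusions}
For regular equality constraints on a velocity-controlled robot, the hairy ball obstruction costs one action. With that action, a compact constraint manifold of any size and topology has a perfectly conditioned action space whose worst-case Lipschitz constant is $n^{\Theta(1)}\kappa$. Without it, an action space may fail to exist, or may exist only with an arbitrarily large Lipschitz constant. Attaining the polynomial bound by an efficient algorithm remains open.

\end{document}
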